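# STOCHASTIC APPROXIMATIONS IN THE PRESENCE OF TREND WHEN THE REGRESSION FUNCTION FADES AT INFINITY

Claude

*Autonomous unpublished manuscript*

**1. Summary.** To approximate a fixed root, it is not necessary that the regression function stay away from zero at infinity; it may fade arbitrarily fast (Blum [1]). For a moving root or point of maximum, Dupač [2] assumed a restoring force at least proportional to the distance. He also showed that his scheme can diverge when the force is only bounded away from zero. Later work, from [3]–[6] to [7], [8], gives sufficient conditions or error bounds for particular recursions. Here we determine when *any* procedure can follow the trend under a local condition of Blum's type.

Let $\Theta_{n+1}=Q_n\Theta_n+O(d_n)$ in $R^p$, where $Q_n$ and $d_n$ are known and satisfy a slowness condition weaker than that of [2]. Let the errors have bounded variance. Let $V_n$ be the volume of the unit neighbourhood of the set which the trend can reach at time $n$. We prove that a possibly randomized procedure following every such trend with probability one exists if and only if $\sum 1/V_n=+\infty$. This holds for the root of a function bounded near the root (Theorem 1), and for the maximum of a Lipschitz function which decreases along rays (Theorem 2).

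For roots moving as $n^Bg+h$, with $B$ known, diagonalizable and having eigenvalues of positive real part, we find exactly which power rates of fading of a bounded regression function can be tolerated (Theorem 3). Finally, for $p\ge2$ there are classes of trends which a randomized procedure can follow and no nonrandomized one can (Theorem 4). Mean-square convergence is not considered.

The closest earlier criterion known to us concerns a problem without errors. Kupavskii and Pach [9], settling a conjecture of Makai and Pach, characterized by a divergent series the sequences of abscissae at which one can place points so that every polynomial of a given degree passes near one of them. In our problem the trends need not form a finite-dimensional family, a near approach must be recognized from noisy data, and the root must then be kept for ever.

**2. The Robbins-Monro case.** Let $U$ be the closed unit ball of $R^p$ and $E$ the unit matrix. The experimenter knows $p\times p$ matrices $Q_n$ and numbers $d_n\ge0$, $n=1,2,\dots$ A sequence $\Theta_n\in R^p$ is an *admissible trend* if

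$$\|\Theta_{n+1}-Q_n\Theta_n\|\le Kd_n\quad\text{for all } n \text{ and some } K. \tag{1}$$

Neither $K$ nor $\Theta_1$ is known. Put $b_n=d_n+(\|Q_n\|-1)^+$. The slowness condition is that there are positive integers $H_n$ with

$$\varepsilon_n=\sum_{t=n}^{n+H_n}b_t\to0,\qquad \sum_1^\infty e^{-cH_n}<+\infty\quad\text{for every } c>0. \tag{2}$$

Define convex sets $Z_n$ and numbers $V_n$ by

$$Z_1=U,\qquad Z_{n+1}=Q_nZ_n+d_nU,\qquad V_n=\operatorname{vol}(Z_n+U). \tag{3}$$

A *procedure* chooses $x_n\in R^p$ as a measurable function of the earlier observations and of auxiliary random numbers, each drawn independently of the past. It then observes $y_n\in R^p$. If $\mathcal F_n$ is generated by everything observed or drawn before $y_n$, we suppose

$$\mathsf E(y_n\mid\mathcal F_n)=M_n(x_n),\qquad \mathsf E(\|y_n-M_n(x_n)\|^2\mid\mathcal F_n)\le\sigma^2. \tag{4}$$

The Borel functions $M_n:R^p\to R^p$ are to satisfy

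$$\|M_n(x)\|\le L\quad\text{for } \|x-\Theta_n\|\le1, \tag{5}$$

$$\inf_n\ \inf_{\delta\le\|x-\Theta_n\|\le1/\delta}(M_n(x),x-\Theta_n)>0\quad\text{for every } 0<\delta<1. \tag{6}$$

The functions $M_n$ and the constants $\sigma$, $L$ are unknown.

**Theorem 1.** (i) *Let* (2) *hold and let $\sum1/V_n=+\infty$. Then there is a procedure such that $x_n-\Theta_n\to0$ with probability one whenever* (1), (4), (5), (6) *hold.*

(ii) *Let $\sum1/V_n<+\infty$. Then for every procedure and every $\epsilon>0$ there are an admissible trend and functions $M_n(x)=M(x-\Theta_n)$ satisfying* (5), (6) *such that, with independent standard normal errors, $\|x_n-\Theta_n\|\to+\infty$ with probability at least $1-\epsilon$.*

Remark 1. Condition (2) holds if $b_n=o(1/\log n)$. It also holds if $\sum b_n^2<+\infty$, which covers the assumptions on the trend in both theorems of [2].

Remark 2. Some slowness condition is needed in (i). For $p=1$, $Q_n=1$, $d_n=1$ the series diverges, but a trend with independent steps $\pm1$ cannot be predicted.

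Remark 3. In the counterexample of [2, Remark 2] we have $p=1$ and $Q_n=1+1/n$, and we may take $d_n=0$. Then $V_n=2(n+1)$ and the series diverges. So the failure there is due to the scheme.

Remark 4. For $Q_n=E$ the criterion reads $\sum(1+d_1+\dots+d_n)^{-p}=+\infty$. Thus the class of roots with speed $O(n^{-\alpha})$, $\alpha>0$, can be followed if and only if $\alpha\ge1-1/p$.

Proof of Remark 1: In the first case let $H_n/\log n$ tend to infinity slowly enough. In the second, choose $a_n>0$ with $b_n=o(a_n)$, $\sum a_n=+\infty$, $\sum a_n^2<+\infty$. Cut the integers into consecutive blocks, each ending as soon as its sum of $a_n$ reaches 1. By the Schwarz inequality the block lengths $l_j$ satisfy $\sum1/l_j\le\sum a_n^2$. Let $n+H_n$ be the end of the block following that of $n$. Then $\varepsilon_n\to0$ and $\sum_n e^{-cH_n}\le(1-e^{-c})^{-1}\sum_j e^{-cl_j}<+\infty$.

We write $\Pi_{s,t}=Q_{t-1}\cdots Q_s$ and $\Pi_{s,s}=E$. For part (ii) we need one random trend which is spread over $Z_n$ at all times $n$ simultaneously. It is obtained from the following lemma.

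**Lemma 1.** *Let $\nu_1,\nu_2,\dots$ be a finite or infinite sequence of seminorms on a $p$-dimensional space, and put $\nu_I=\sum_{k\in I}\nu_k$. There is a family $\mathcal I$ of finite intervals of indices, with no index in more than $p$ of them, such that for all $n$ and $u$*

$$\nu_{[1,n]}(u)\le K_p\max\{\nu_I(u): I\in\mathcal I,\ I\subset[1,n]\},\qquad K_p=2(3^p-1). \tag{7}$$

Proof: We use induction on $p$. The case $p=0$ is trivial, the empty maximum being 0.

Put $n_0=0$. Let $n_{j+1}$ be the least $n>n_j$, if there is one, for which $\nu_{(n_j,n]}\ge\nu_{[1,n_j]}$ on the whole space. Thus $n_1=1$. Place the intervals $(n_{j-1},n_j]$ in $\mathcal I$.

Fix $j\ge1$ and put $\mu=\nu_{[1,n_j]}$. Then $\mu\le2\nu_{(n_{j-1},n_j]}$, which gives (7) for $n=n_j$. Let $J$ consist of the indices strictly between $n_j$ and $n_{j+1}$, or of all indices after $n_j$ if $n_{j+1}$ does not exist. Suppose that $J$ is not empty.

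For $n\in J$ the sets $\{u:\mu(u)=1,\ \nu_{(n_j,n]}(u)\le1\}$ are nonempty, closed and decreasing. If $J$ is infinite, they are eventually compact modulo the common null space of all the seminorms. Hence they have a common point $u_0$. By the Hahn-Banach theorem there is a linear form $\lambda$ with $\lambda(u_0)=1$ and $|\lambda|\le\mu$. Apply the induction hypothesis to the seminorms $\nu_k$, $k\in J$, restricted to the kernel of $\lambda$, and add the resulting intervals to $\mathcal I$. When this has been done for every $j$, no index lies in more than $p$ intervals.

For $u'=u-\lambda(u)u_0$ and every finite $I\subset J$ we have $|\nu_I(u)-\nu_I(u')|\le\mu(u)$. Let $n\in J$ and let $m$ denote the maximum in (7), so that $\mu(u)\le2m$. Then

$$\nu_{[1,n]}(u)\le2\mu(u)+\nu_{(n_j,n]}(u')\le2\mu(u)+K_{p-1}(m+\mu(u))\le(4+3K_{p-1})m=K_pm .$$

**Lemma 2.** *For arbitrary $Q_n$ and $d_n$ there is a random admissible trend such that*

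$$\mathsf P(\|\Theta_n-x\|<D)\le C(1+D)^p/V_n\quad\text{for all } n,\ x\in R^p,\ D>0, \tag{8}$$

*where $C$ depends only on $p$.*

Proof: Put $d_0=1$. We shall take $\Theta_n=\sum_{k\le n}d_{k-1}\Pi_{k,n}\omega_k$ with $\|\omega_k\|\le p5^p$; such a trend is admissible.

Suppose first that all $Q_n$ are invertible. Put $F_k=d_{k-1}(\Pi_{1,k}^{-1})^{\mathsf T}$ and $\nu_k(u)=\|F_ku\|$. If $u=\Pi_{1,n}^{\mathsf T}v$, then

$$(\Theta_n,v)=\sum_{k\le n}(\omega_k,F_ku),\qquad \max_{z\in Z_n}(z,v)=\nu_{[1,n]}(u).$$

Take $\mathcal I$ from Lemma 1. For each $I\in\mathcal I$ choose at most $5^p$ points $u_{I,i}$ of the set $\{\nu_I=1\}$ which form a $\frac12$-net of it in the seminorm $\nu_I$. Let the $\zeta_{I,i}$ be independent and uniform on $[-1,1]$, and put

$$\omega_k=\sum_{I\ni k}\sum_i\zeta_{I,i}\frac{F_ku_{I,i}}{\|F_ku_{I,i}\|}\qquad(0/0=0).$$

For fixed $n$ this gives a finite sum $\Theta_n=\sum\zeta_{I,i}\,g_{I,i}$ with nonrandom vectors $g_{I,i}$. If $I\subset[1,n]$ and $\nu_I(u)=1$, then $(g_{I,i},v)\ge1-\nu_I(u-u_{I,i})\ge\frac12$ for some $i$. By (7), $Z_n$ therefore lies in $2K_p$ times the convex hull of the vectors $\pm g_{I,i}$.

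Adjoin the coordinate vectors $e_1,\dots,e_p$ to the $g_{I,i}$, and select from all these vectors $p$ with the largest absolute determinant. Let $P$ be the parallelepiped of their combinations with coefficients in $[-1,1]$. By Cramer's rule all the other vectors lie in $P$. Hence $V_n\le(2K_p+\sqrt p)^p\operatorname{vol}P$.

Let $\zeta$ be uniform on $[-1,1]^p$ and independent of the rest. Then $\Theta_n+\zeta$ is the sum of a vector uniform on $P$ and an independent vector, so its density is at most $1/\operatorname{vol}P$. Since $\|\zeta\|\le\sqrt p$, (8) follows.

In the general case, replace $Q_n$ by $Q_n+sE$ and let $s\to0$ through values for which all these matrices are invertible. The laws of the sequences $(\omega_k)$ live on one compact product space, so a subsequence converges weakly. The ball in (8) is open and $V_n$ is continuous in $s$, so (8) holds for the limit.

Proof of Theorem 1 (ii): Take $M(z)=\alpha ze^{-\|z\|^2}$, $\alpha>0$. Let $\mathsf P_0$ be the law of the experiment when the observations are pure standard normal noise. Draw the trend of Lemma 2 independently of this experiment. By (8) and the Borel-Cantelli lemma, $\|x_n-\Theta_n\|\to+\infty$ almost surely. Summing (8) over spherical shells, we also get

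$$\mathsf E\sum_n\|M(x_n-\Theta_n)\|^2\le C'\alpha^2\sum_n1/V_n .$$

By Fubini's theorem there is a fixed admissible trend for which both statements hold under $\mathsf P_0$. Let $\mathsf P_1$ be the law of the experiment with this trend and this $M$. The Kullback-Leibler divergence $\mathsf E_0\log(d\mathsf P_0/d\mathsf P_1)$ equals $\frac12\mathsf E_0\sum\|M(x_n-\Theta_n)\|^2$. By Pinsker's inequality, the two laws differ by at most $\epsilon$ on every event if $\alpha$ is small. This proves (ii).

The procedure for part (i) alternates between searching for the root and holding it. Both activities use the following test, which asks whether the root is near a given point.

*The test.* It depends on an integer $k\ge10$, a radius $0<r\le1$, a starting time $n$ and a point $\xi$. Put $\eta=k^{-2}$. Fix a finite ordered $\eta$-net $W$ of the unit sphere, with $|W|$ elements. Let $\psi(a)$ be the point of $[-k^2,k^2]$ nearest to $a$. This function is nondecreasing, has Lipschitz constant 1, and satisfies $|\psi(a)-a|\le\eta a^2$.

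The point is *carried along* as $\xi_t=\Pi_{n,t}\xi$. At time $t\ge n$ draw $u_t$ uniformly from $W$, and put

$$x_t=\xi_t+\tfrac12ru_t,\qquad Y_t=\psi\big((y_t,u_t)-5\eta\|y_t\|\big). \tag{9}$$

For $z\in R^p$ let $\pi_t(z)$ be the first $u\in W$ maximizing $(u,\Pi_{n,t}z)$. The test *passes at length $l$* if

$$\frac{|W|}{l}\sum_{t=n}^{n+l-1}Y_t\,\mathbf 1\{u_t=\pi_t(z)\}>\frac1k\quad\text{for every } z\in R^p. \tag{10}$$

Call an interval of time *calm* (for $k$ and $r$) if, for all $s\le t$ in it,

$$\|\Pi_{s,t}\|\le\tfrac32,\qquad\|\Theta_t-\Pi_{s,t}\Theta_s\|\le\tfrac12\eta r .$$

On $[n,n+H_n]$ the left sides are at most $e^{\varepsilon_n}$ and $K\varepsilon_ne^{\varepsilon_n}$. So this interval is calm if $\varepsilon_n\le\frac13$ and $3K\varepsilon_n\le\eta r$.

Call the point $\xi$ *close* if $\|\Theta_n-\xi\|\le\eta r$. Call it *far* (for the length $l$) if $\|\Pi_{n,t}(\Theta_n-\xi)\|\ge r$ for all $n\le t<n+l$. If $\xi$ is not far, then

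$$\|\Theta_t-\xi_t\|\le2r\quad\text{whenever } t\ge n+l \text{ and } [n,t] \text{ is calm}. \tag{11}$$

**Lemma 3.** *There are numbers $A$ and $m(r)>0$, depending on the unknown functions and on $\sigma$, and positive numbers $C_k$, $c_k$, depending only on $k$ and $p$, with the following property. Let $k\ge2A$ and let $[n,n+l]$ be calm. Then, given the past at the start of the test, each of the following errors has probability at most $C_ke^{-c_kl}$:*

(a) *a far point passes at length $l$;*

(b) *a close point fails at length $l$, although $m(r)\ge2/k$.*

Proof: We use the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$.

Let $\xi$ be far. Put $z=\Theta_n-\xi$ and write $\Pi_{n,t}z=\rho v$ with $\|v\|=1$, $\rho\ge r$. Suppose $u_t=\pi_t(z)$, so that $\|u_t-v\|\le\eta$. Then $\Theta_t-x_t$ is within $\eta r$ of $(\rho-\frac12r)v$. Hence the unit vector $e$ pointing from $x_t$ to $\Theta_t$ satisfies $\|e-u_t\|\le5\eta$. By (6), $(M_t(x_t),e)\le0$, and therefore

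$$Y_t\le\psi((y_t,e))\le\psi((y_t-M_t(x_t),e)).$$

Thus, for $A\ge\sigma^2$,

$$\mathsf E(Y_t\mid\mathcal F_t)\le A\eta\quad\text{if } \xi \text{ is far and } u_t=\pi_t(\Theta_n-\xi). \tag{12}$$

Let $\xi$ be close. Then $\|\Theta_t-\xi_t\|\le2\eta r$, so $0.48r\le\|x_t-\Theta_t\|\le0.52r$. The unit vector $e'$ pointing from $\Theta_t$ to $x_t$ satisfies $\|e'-u_t\|\le8\eta$. Consequently

$$Y_t\ge(y_t,e')-\eta\|y_t\|^2-13\eta\|y_t\| .$$

By (6), $(M_t(x_t),e')\ge m(r)$ for some $m(r)>0$. With (4) and (5) we get, for a suitable $A$,

$$\mathsf E(Y_t\mid\mathcal F_t)\ge m(r)-A\eta\quad\text{if } \xi \text{ is close}. \tag{13}$$

The variables $|W|Y_t\mathbf 1\{u_t=\pi_t(z)\}$ are bounded by $|W|k^2$. Consider their conditional means just before $u_t$ is drawn. In case (a) they are at most $1/(2k)$ for $z=\Theta_n-\xi$. In case (b) they are at least $3/(2k)$ for every $z$. For each single $z$, Azuma's inequality for bounded martingale differences gives a bound exponentially small in $l$. This settles (a).

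The sequence $\pi_t(z)$, $n\le t<n+l$, is determined by the signs of at most $q=l|W|^2$ linear forms in $z$. Since $q$ forms on $R^p$ have at most $(2q+1)^p$ sign patterns, (10) consists of polynomially many inequalities. This settles (b).

*The search.* Call $k$ *large* if

$$k\ge\max\{2A,\ K,\ \|\Theta_1\|,\ 2/m(1)\}.$$

Then $\Theta_n\in kZ_n$ for all $n$. As in sequential search for a stationary object [10], a wrong place will be given up after a short time on average.

**Lemma 4.** *Under the assumptions of Theorem* 1 (i), *for each $k\ge10$ and each starting time there is a search of bounded duration with the following property. If $k$ is large, then with conditional probability at least $\frac12$ it ends by delivering a point within distance* 2 *of the current root.*

Proof: We use tests with this $k$ and with $r=1$. Choose $l_0$ such that $\sum_{l\ge l_0}C_ke^{-c_kl}\le\frac1{10}$. Wait, observing anywhere, until a time $n'$ such that

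$$3k\varepsilon_n\le\eta\ \text{ and }\ H_n\ge l_0\ \text{ for all } n\ge n',\qquad\sum_{n\ge n'}C_ke^{-c_kH_n}\le\tfrac1{10}. \tag{14}$$

Then perform trials one after another. A trial starting at time $n$ draws a point and tests it, examining (10) at every length from $l_0$ to $H_n$. It ends at the first failure, and the next trial starts at once. If there is no failure, the point is carried to time $n+H_n$ and delivered.

The first trial draws its point uniformly from $k(Z_n+U)$. Each later trial chooses by a fair coin between this distribution and the uniform distribution on the ball of radius 3 about the preceding point, carried to time $n$.

Let $k$ be large, so that all intervals $[n,n+H_n]$, $n\ge n'$, are calm. For the moment set no limit on the duration, and let $\tau\le+\infty$ be the time of delivery. Call a trial *near* if its point is within distance 2 of the root when the trial ends. By (11), the point of any other trial is far throughout that trial.

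By Lemma 3, a close point is delivered with probability at least $\frac9{10}$. So there is a $c>0$, depending only on $k$ and $p$, such that a trial starting at time $n$ delivers with conditional probability at least $c/V_n$. It does so with conditional probability at least $c$ if the preceding trial was near. There is at most one delivery, hence

$$\mathsf E\sum_{\text{starting times } t}\frac1{V_t}\le\frac1c,\qquad\mathsf E(\text{number of near trials})\le1+\frac1c. \tag{15}$$

Let $n\ge n'$. Suppose that $\tau>n+l_0$ and that no trial starts in $[n,n+l_0]$. Then the trial in progress at time $n$ began at some $s<n$ and has passed at length $n+l_0-s$. Summing Lemma 3 (a) over $s$, we obtain

$$\mathsf P(\tau>n+l_0)\le\tfrac1{10}+\mathsf P(\text{a trial starts in } [n,n+l_0])+\mathsf P(n\text{ belongs to a near trial}). \tag{16}$$

Up to factors depending on $p$, $V_n$ is the number of unit balls needed to cover $Z_n$. For $n\le t\le n+H_n$ we have $Z_t\subset\Pi_{n,t}Z_n+U$ and $\|\Pi_{n,t}\|\le\frac32$. Therefore $V_t\le CV_n$ for these $t$, with $C$ depending only on $p$.

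Next choose weights $0\le w_n\le1/V_n$ with $\sum w_n=+\infty$ and $\sum_{t=n}^{n+H_n}w_t\le1$ for all $n$. To do so, use the divergence of $\sum1/V_n$ to put total weight 1 on each of infinitely many finite blocks. Place the blocks so far apart that no interval $[n,n+H_n]$ meets two of them. From (15) and (16), for every $n''$,

$$\sum_{n=n'}^{n''}w_n\Big(\mathsf P(\tau>n+l_0)-\tfrac1{10}\Big)\le\frac{C(l_0+1)}c+1+\frac1c .$$

Hence $\mathsf P(\tau>n''+l_0)\le\frac15$ for an $n''$ which depends only on known quantities. Break off the search at time $n''+l_0$. By (11), (14) and Lemma 3 (a), a point at distance more than 2 from the root is delivered with probability at most $\frac1{10}$. The lemma follows.

Proof of Theorem 1 (i): For each $k$ fix an $\eta/12$-net of $U$, with $J_k$ points. By (2) there is a nondecreasing integer sequence $k(n)\to+\infty$, $k(n)\ge10$, defined from some time on, such that with $k=k(n)$

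$$H_n\ge J_k,\qquad k^3\varepsilon_n\to0,\qquad\sum_nJ_kC_k\exp(-c_k\lfloor H_n/J_k\rfloor)<+\infty. \tag{17}$$

Indeed, it suffices to begin using the value $k$ only when, from then on, $H_n\ge J_k$, $k^4\varepsilon_n\le1$, and the tail of the series with this fixed $k$ is below $2^{-k}$. The procedure begins once $k(n)$ is defined.

A *holding period* consists of consecutive rounds. A round starting at time $n$ has a state $(\xi,\varrho)$ with $\varrho\in\{4,2,1,\frac12,\dots\}$, and it ends at time $n+H_n$. Take the $J_k$ points $\xi+\varrho v$, with $v$ in the net for $k=k(n)$, and carry them along. Test them one after another, each with $k=k(n)$, $r=\varrho/4$ and length $\lfloor H_n/J_k\rfloor$. In any remaining steps put $x_t=\Pi_{n,t}\xi$. The next state is determined as follows.

- If some point passes, the first such point, carried to time $n+H_n$, is the new centre. The radius is halved if $\varrho>1/k(n)$, and is unchanged otherwise.
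- If no point passes, the old centre is carried along and the radius is doubled. If it would exceed 4, the holding period is abandoned.

The whole procedure performs the searches of Lemma 4 for $k=10,11,\dots$ in turn. Whenever a search delivers a point $\xi$, a holding period starts from $(\xi,4)$. The next search begins when that period is abandoned, or at once if nothing was delivered.

In every round $\varrho\ge1/(2k(n))$. So by (17) all sufficiently late rounds are calm and have $k(n)\ge2A$. By Lemma 3, (17) and the Borel-Cantelli lemma, almost surely only finitely many rounds contain an error (a) or (b). Call a state at time $n$ *correct* if $\|\Theta_n-\xi\|\le\varrho$. The following three statements then hold almost surely.

(α) Every sufficiently late round in which a point passes produces a correct state. This follows from (11), since $2r=\varrho/2$.

(β) Every sufficiently late round which starts from a correct state produces a correct state. If no point passes, this follows from $\frac32\varrho+\frac12\eta r\le2\varrho$.

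(γ) For each fixed $\varrho$, every sufficiently late round which starts from a correct state of radius $\varrho$ halves the radius. Indeed, one of its points is within $\eta r/3$ of the root at the start of the round. It is therefore within $\frac32\cdot\frac13\eta r+\frac12\eta r=\eta r$ of the root at the start of its own test. Moreover, $m(\varrho/4)\ge2/k(n)$ and $\varrho>1/k(n)$ for large $n$.

By (β), and by (γ) with $\varrho=4$, a holding period which starts late enough from a correct state is never abandoned. If infinitely many searches were performed, then by Lemma 4 and the conditional Borel-Cantelli lemma infinitely many of them would deliver correct states. This is a contradiction. Hence, almost surely, some holding period lasts for ever.

In that period the radius stays at most 4, so points pass in infinitely many rounds. By (α) and (β) the state is eventually always correct, and by (γ) $\varrho\to0$. In a calm round starting from a correct state, every observation point satisfies $\|x_t-\Theta_t\|\le4\varrho$. Thus $x_t-\Theta_t\to0$, and the theorem is proved.

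**3. The Kiefer-Wolfowitz case.** The admissible trends are as before. Now $M_n$ is a real function on $R^p$ with its maximum at $\Theta_n$. At time $n$ the procedure chooses two points $x_n$, $x_n'$. It observes real $y_n$, $y_n'$ with conditional means $M_n(x_n)$, $M_n(x_n')$ and conditional variances at most $\sigma^2$. We suppose

$$|M_n(x)-M_n(x')|\le L\|x-x'\|\quad\text{for all } n,\ x,\ x', \tag{18}$$

$$\inf_n\ \inf_{\|e\|=1}\big[M_n(\Theta_n+se)-M_n(\Theta_n+s'e)\big]>0\quad\text{for all } 0\le s<s'. \tag{19}$$

**Theorem 2.** (i) *Let* (2) *hold and let $\sum1/V_n=+\infty$. Then there is a procedure such that $x_n-\Theta_n\to0$ and $x_n'-\Theta_n\to0$ with probability one, for all admissible trends and all functions satisfying* (18), (19).

(ii) *Let $\sum1/V_n<+\infty$. Then the assertion of Theorem* 1 (ii) *holds for both sequences $x_n$, $x'_n$, with* (18), (19) *in place of* (5), (6).

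Remark 5. Conditions (18), (19) admit bell-shaped functions such as $\exp\{-(G(x-\Theta_n),x-\Theta_n)\}$ with $G$ positive definite. Condition (30) of [2] excludes every bounded function.

Proof of Theorem 2: For (ii), repeat the proof of Theorem 1 (ii) with $M(z)=\alpha e^{-\|z\|^2}$, summing over both observation points.

For (i), replace (9) by

$$x_t=\xi_t+\tfrac12ru_t,\qquad x_t'=x_t-\tfrac14ru_t,\qquad Y_t=\psi(y_t'-y_t),$$

and put $x'_t=x_t$ outside the tests. The regression functions entered the proof of Theorem 1 (i) only through (12) and (13), so it is enough to verify these two inequalities. Let $e$, $e'$ be as in Lemma 3.

In the situation of (12), the point $x_t-\frac14re$ lies beyond $x_t$ on the ray from $\Theta_t$. It is within $2\eta$ of $x'_t$. Hence $M_t(x_t')-M_t(x_t)\le2L\eta$.

In the situation of (13), the points $x_t-\frac14re'$ and $x_t$ lie on one ray from $\Theta_t$, at distances at most $0.27r$ and at least $0.48r$ respectively. The first is within $2\eta$ of $x_t'$. Hence $M_t(x_t')-M_t(x_t)\ge m(r)-2L\eta$, with $m(r)>0$ given by (19).

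In both cases, applying $\psi$ changes the conditional mean by at most $(L^2+4\sigma^2)\eta$. This gives (12) and (13). The final bound $4\varrho$ holds for $x_t'$ as well.

**4. Power trends and a given rate of fading.** We return to the Robbins-Monro case and consider the trends $\Theta_n=n^Bg+h$ of [2, Remarks 3 and 4]. The vectors $g$, $h$ are unknown. The real matrix $B$ is known and is diagonalizable over the complex numbers. Its eigenvalues have real parts $\beta_1\ge\dots\ge\beta_p>0$. Besides (4) and (6) we suppose that, for a known $\gamma\ge0$,

$$\sup_{n,x}\|M_n(x)\|<+\infty,\qquad\inf_n\ \inf_{\|x-\Theta_n\|\ge1}\frac{(M_n(x),x-\Theta_n)}{\|x-\Theta_n\|^{1-\gamma}}>0. \tag{20}$$

Thus the restoring force fades no faster than the power $-\gamma$ of the distance.

**Theorem 3.** *A procedure for which $x_n-\Theta_n\to0$ with probability one, for all $g$, $h$ and whenever* (4), (6), (20) *hold, exists if and only if*

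$$\Lambda=\sum_{i=1}^p\beta_i\min\{1,(2\gamma-i+1)^+\}\le1. \tag{21}$$

Remark 6. For the scalar trend $gn^\beta+h$ the condition is $\beta\min(1,2\gamma)\le1$. For $\gamma=0$, which corresponds to condition (8′) of [2], there is no restriction on the $\beta_i$. For $2\gamma\ge p$ the condition is $\operatorname{tr}B\le1$. In that case a root in uniform motion with unknown velocity can be followed on the line but not in the plane.

Remark 7. For $2\gamma\le p$, the quantity $n^\Lambda$ has the order of Falconer's singular value function [11] of $n^B$ with index $2\gamma$. The estimate in the first half of the proof is of the type used there.

Proof of Theorem 3: There is a fixed invertible matrix $T$ such that $n^BU$ lies between two constant multiples of the parallelepiped $P_n=T\prod_i[-n^{\beta_i},n^{\beta_i}]$.

Let $\Lambda>1$, so that $\gamma>0$. Take $h=0$ and $g$ uniform in $U$. For $D\ge1$ and every $x$,

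$$\mathsf P(\|\Theta_n-x\|\le D)\le C\prod_i\min(1,Dn^{-\beta_i})\le CD^{2\gamma}n^{-\Lambda}.$$

The function $M(z)=\alpha z(1+\|z\|)^{-1-\gamma}$ satisfies (6) and (20), and

$$\mathsf E\|M(x-\Theta_n)\|^2\le\alpha^2\int_0^1\min(1,Cn^{-\Lambda}/s)\,ds\le C'\alpha^2n^{-\Lambda}\log(n+1).$$

Both bounds are summable in $n$. So the proof of Theorem 1 (ii) applies, and every procedure fails.

Let $\Lambda\le1$. The trends are admissible for $Q_n=(1+1/n)^B$ and $d_n=1/n$, and (2) holds with $H_n=\lceil\log^2(n+1)\rceil$. We have

$$Z_n=n^B\Big(U+\sum_{t<n}t^{-1}(t+1)^{-B}U\Big),$$

so $Z_n+U\subset Cn^BU$ and $V_n=O(n^{\operatorname{tr}B})$. If $\operatorname{tr}B\le1$, Theorem 1 applies.

Otherwise increase $\gamma$, which only weakens (20), until $\Lambda=1$. Then $0<2\gamma<p$. Put $j=\lfloor2\gamma\rfloor$ and $\theta=2\gamma\beta_{j+1}$. We have

$$0<\theta\le1,\qquad\sum_{i\le j}(\beta_i-\beta_{j+1})=1-\theta. \tag{22}$$

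The holding periods do not use the divergence of $\sum1/V_n$. It therefore suffices to construct a search with the property stated in Lemma 4. We now require of a large $k$ also that

- $\Theta_t\in kP_t$ for all $t$;
- $\mathsf E(\|y_t\|^2\mid\mathcal F_t)\le k$ for all $t$;
- the infimum in (20) is at least $1/k$.

Below, $k$ is large and the constants $C$ depend only on $k$, $B$, $\gamma$.

We first describe a *descent*, carried out within an interval $[n,2n]$. Let $0<\kappa\le\frac12$ and $D>1/\kappa$. Start with $\rho_t=D$. As long as $\rho_t\ge1/\kappa$, put

$$\lambda_t=\kappa(D\rho_t)^{-\gamma},\qquad x_{t+1}=Q_t(x_t-k\lambda_t\rho_t^{1+\gamma}y_t),\qquad\rho_{t+1}^2=(1-\lambda_t)\rho_t^2 .$$

The decrement of $\log\rho_t$ lies between $\lambda_t/2$ and $\lambda_t$. Comparison with integrals gives

$$\sum\lambda_t\rho_t^{-2}\le C\kappa^2,\qquad\sum\lambda_t(\rho_t/D)^\gamma\le C. \tag{23}$$

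Each term of the second sum equals $\kappa D^{-2\gamma}$. So the descent takes at most $CD^{2\gamma}/\kappa$ steps.

Put $z_t=x_t-\Theta_t$ and $X_t=\|z_t\|^2/\rho_t^2$. If $X_t\le1$, then (6) and (20) give $k\rho_t^{1+\gamma}(M_t(x_t),z_t)\ge\|z_t\|^2-1$. Hence

$$\mathsf E\big(\|z_t-k\lambda_t\rho_t^{1+\gamma}y_t\|^2\mid\mathcal F_t\big)\le(1-2\lambda_t)\|z_t\|^2+2\lambda_t+k^3\lambda_t^2\rho_t^{2+2\gamma}.$$

Since $\|Q_t\|\le1+C/n$ and $\|\Theta_{t+1}-Q_t\Theta_t\|\le k/n$, it follows that on $\{X_t\le1\}$

$$\mathsf E(X_{t+1}\mid\mathcal F_t)\le\Big(1+\frac Cn\Big)X_t+C\Big(\lambda_t\rho_t^{-2}+\kappa\lambda_t(\rho_t/D)^\gamma+\frac{\kappa^2}n\Big).$$

Suppose that the descent starts within $\kappa D$ of the root, so that initially $X_t\le\kappa^2$. Stop $X_t$ when it first exceeds 1. There are at most $n$ steps, so by (23) the stopped process has final expectation at most $C\kappa$. Fix $\kappa$ with $C\kappa\le\frac12$. Then, with probability at least $\frac12$, the descent ends within $1/\kappa$ of the root.

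A trial now consists of the following steps, $t$ denoting the current time in each.

1. Draw a starting point uniformly from $kP_t$ and perform the descent.
2. Draw a point uniformly from the ball of radius $1+1/\kappa$ about the result.
3. Test this point with $r=1$ at length $H_t$, and deliver it, carried along, if it passes.

Take $D=c'n^{\beta_{j+1}}$, with $c'>0$ so small that for large $n$ a trial lasts at most $n^\theta$ steps. Then $[n,2n]$ has room for $\lfloor n^{1-\theta}\rfloor$ trials. By (22), the starting point is within $\kappa D$ of the root with probability at least a constant times

$$\prod_{i\le j}n^{\beta_{j+1}-\beta_i}=n^{\theta-1}.$$

Given this, step 2 yields a close point with probability bounded below, and the test then passes with probability at least $\frac9{10}$.

So each sufficiently late interval $[n,2n]$ produces a delivery with conditional probability at least some $c>0$ depending only on $k$, $B$, $\gamma$. Wait until this is so and (14) holds. Then use enough consecutive intervals to make the probability of a delivery at least $\frac45$. As in Lemma 4, a wrong delivery has probability at most $\frac1{10}$. This is the required search.

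**5. Nonrandomized procedures.** A procedure is *nonrandomized* if it uses no auxiliary random numbers. The usual recursions with a fixed starting point are of this kind. The randomization in Theorems 1 and 2 cannot in general be avoided.

**Theorem 4.** *Let $Q_n=E$ and $S_n=1+d_1+\dots+d_{n-1}$, and suppose that $d_nS_n^{p-1}\to+\infty$. Consider any nonrandomized procedure, in the setting of Section* 2 *or of Section* 3. *Then there are an admissible trend, functions $M_n(x)=M(x-\Theta_n)$ and bounded observations, satisfying the conditions imposed on them in that section, for which $\|x_n-\Theta_n\|\to+\infty$ with probability at least $\frac12$.*

Remark 8. Let $p\ge2$, $Q_n=E$ and

$$d_n=n^{1/p-1}\log^{1/p}(n+1).$$

Then (2) holds, $V_n$ has the order $n\log n$, and $d_nS_n^{p-1}$ has the order $\log n$. By Theorems 1, 2 and 4, *this class of trends can be followed by a randomized procedure and by no nonrandomized one.* For $p\ge3$ it satisfies conditions (23)–(25) of [2], with $a_n=n^{-0.6}$ and $c_n=n^{-0.05}$.

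Remark 9. The advantage of a randomized pursuer is familiar from games on graphs [12]. The use of an isoperimetric inequality to escape a predetermined search is also known; see [13].

Proof of Theorem 4: Give the procedure observations which are all zero. It then chooses a nonrandom sequence of points, one or two at each time. Define $r_n$ by

$$2r_n^p=\min(d_n,\tfrac12S_n)\,S_n^{p-1}.$$

The hypothesis forces $S_n\to+\infty$, so $r_n\to+\infty$.

Put $G_1=U$. Let $G_n'$ be obtained from $G_n$ by removing the open balls of radius $r_n$ about the points chosen at time $n$, and put $G_{n+1}=G_n'+2d_nU$. All these sets are compact. We claim that $\operatorname{vol}G_n\ge S_n^p\operatorname{vol}U$.

This holds for $n=1$. If it holds for $n$, then $\operatorname{vol}G_n'\ge(S_n^p-2r_n^p)\operatorname{vol}U>0$. The Brunn-Minkowski inequality gives

$$\Big(\frac{\operatorname{vol}G_{n+1}}{\operatorname{vol}U}\Big)^{1/p}\ge(S_n^p-2r_n^p)^{1/p}+2d_n\ge S_n-\frac{2r_n^p}{S_n^{p-1}}+2d_n\ge S_{n+1},$$

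which proves the claim.

Thus every $G_n'$ is nonempty. By compactness there is an infinite sequence $\Theta_n\in G_n'$ with $\|\Theta_{n+1}-\Theta_n\|\le2d_n$. This is an admissible trend, and at time $n$ it is at distance at least $r_n$ from the chosen points.

Since $r_n\to+\infty$, there is a strictly decreasing Lipschitz function $f:[0,+\infty)\to(0,1]$ with $f(r_n)\le2^{-n-2}$ for all $n$. For an observation at $x$ at time $n$, put $z=x-\Theta_n$.

- In the Robbins-Monro case, let the observation be $z/\|z\|$ with probability $f(\|z\|)$, and 0 otherwise ($0/0=0$).
- In the Kiefer-Wolfowitz case, let it be 1 with probability $f(\|z\|)$, and 0 otherwise.

The variances are at most 1, and (5), (6), respectively (18), (19), are satisfied. With probability at least $1-2\sum2^{-n-2}=\frac12$ all the observations are zero. On this event $\|x_n-\Theta_n\|\ge r_n$ for every $n$, which completes the proof.

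## References

[1] *J. R. Blum:* Approximation methods which converge with probability one. Annals Math. Statist. *25* (1954), 382–386.

[2] *V. Dupač:* Stochastic approximations in the presence of trend. Czechoslovak Math. J. *16* (1966), 454–462.

[3] *K. Uosaki:* Some generalizations of dynamic stochastic approximation processes. Annals Statist. *2* (1974), 1042–1048.

[4] *E. S. Sorour:* On the convergence of the dynamic stochastic approximation method for stochastic non-linear multidimensional dynamic systems. Kybernetika *14* (1978), 28–37.

[5] *D. Ruppert:* A new dynamic stochastic approximation procedure. Annals Statist. *7* (1979), 1179–1195.

[6] *H.-F. Chen, K. Uosaki:* Convergence analysis of dynamic stochastic approximation. Systems Control Lett. *35* (1998), 309–315.

[7] *J. Cutler, D. Drusvyatskiy, Z. Harchaoui:* Stochastic optimization under distributional drift. arXiv:2108.07356.

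[8] *S. Khodadadian:* Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.

[9] *A. Kupavskii, J. Pach:* From Tarski's plank problem to simultaneous approximation. Amer. Math. Monthly *124* (2017), 494–505.

[10] *E. C. Posner:* Optimal search procedures. IEEE Trans. Inform. Theory *9* (1963), 157–160.

[11] *K. J. Falconer:* The Hausdorff dimension of self-affine fractals. Math. Proc. Cambridge Philos. Soc. *103* (1988), 339–350.

[12] *M. Adler, H. Räcke, N. Sivadasan, C. Sohler, B. Vöcking:* Randomized pursuit-evasion in graphs. Combin. Probab. Comput. *12* (2003), 225–244.

[13] *P. Brass, K. D. Kim, H.-S. Na, C.-S. Shin:* Escaping offline searchers and isoperimetric theorems. Comput. Geom. *42* (2009), 119–126.
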